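\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ran}{\operatorname{range}}

\title{Tight Sample Complexity for Gradient-Trained LoRA:\\
A Sharp Threshold Quadratic in the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-$r^*$ update of a $d\times d$ weight matrix can be learned from
$O(r^*d)$ samples. Gradient training of an over-ranked low-rank adapter
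(LoRA) from small initialization is often expected to do the same, with no
regularizer. Existing guarantees require at least $r^{*2}d$ samples, and it
has been unclear whether the square belongs to the algorithm or to the
proofs. It is shown here that, for worst-case spectra, it belongs to the
algorithm. Consider Gaussian trace regression, a target with well-separated
singular values, and gradient flow from the usual LoRA initialization at
scale $d^{-(1+a)/2}$, for any $a>0$. As $d\to\infty$, recovery has a
threshold at
\[
 n=\bigl(4+o_{r^*}(1)\bigr)\,\frac{r^{*2}d}{\log^2(1+a)} .
\]
Above it, the limit of the flow has polynomially small error, with an
explicit exponent. Below it, the flow fits the data exactly but misses part
of the target at every stopping time, although nuclear-norm minimization
succeeds once $n/d>6r^*$. Implicit regularization can therefore need a
factor of order $r^*$ more samples than explicit regularization, and no
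polynomial reduction of the initialization removes this factor.
\end{abstract}

\noindent\textbf{Keywords:} Low-rank adaptation, Sample complexity,
Implicit regularization, Matrix sensing, Phase transition

\section{Introduction}

LoRA \citep{hu} fine-tunes a frozen weight matrix by training a correction
$\Delta=BA$ of rank at most $r$. The intrinsic rank $r^*$ of the required
correction is unknown, so $r$ is often set too high. \citet{arunan} studies
the cost of this choice, with Gaussian trace regression as the central
example. That paper contrasts empirical risk minimization, whose error
scales with $rd$, and nuclear-norm regularization, whose error scales with
$r^*d$. It leaves open what happens when the factors are trained by a
gradient method.

This is also the central question about implicit regularization in matrix
factorization. \citet{gunasekar} conjectured that gradient flow from small
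initialization behaves like nuclear-norm minimization. Recovery has since
been proved with a number of samples that does not depend on $r$
\citep{lmz,ss,ssx,wind}. All of these guarantees need at least $r^{*2}d$
samples. \citet{ss} point to numerical evidence for linear scaling and call
the optimal dependence on $r^*$ a major open problem. Linear scaling is
known under spectral initialization at the exact rank \citep{sz}. For small
initialization and Gaussian data, I know of no lower bound beyond the
information-theoretic one, and of no sharp threshold.

\subsection{Contributions}

The results hold in the setting of Section~\ref{sec:setup}, to leading
order for large $n/d$.

\paragraph{Theorem~\ref{thm:curve} (Learning curve).}
Gradient flow converges to an interpolant whose error is $d^{-e}$, with
\[
 e=\max\Bigl\{0,\ (1+a)\exp\bigl(-2r^*\sqrt{d/n}\bigr)-1\Bigr\}.
\]
Both the upper and the lower bound on the error are proved.

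\paragraph{Theorem~\ref{thm:stop} (Lower bound at all times).}
The iterate never has more than $\frac12\sqrt{n/d}\,\log(1+a)$
non-negligible singular values. Early stopping therefore does not help.

\paragraph{Corollary~\ref{cor:threshold} (Sharp threshold).}
The sample complexity is $4r^{*2}d/\log^2(1+a)$. In particular, no
guarantee of the form $n\ge f(r^*)\,d$ with $f(r^*)=o(r^{*2})$ holds for all
targets of rank $r^*$.

\subsection{Practical implications}

Small initialization removes most of the cost of over-ranking, since the
threshold does not involve $r$. It is not a full substitute for a
regularizer. With $n$ samples, nuclear-norm minimization recovers targets of
rank proportional to $n/d$, whereas gradient flow can stall at rank
proportional to $\sqrt{n/d}$. Lowering the initialization helps slowly,
through the logarithm of its exponent.

\subsection{Techniques and novelty}

The flow learns one singular direction at a time. During each such stage,
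sampling noise in the gradient also amplifies the unused part of the
adapter. The noise matrices of different stages are essentially independent,
which suggests that their effects partly cancel. The main point of the proof
is that they do not: the unused part grows at the largest possible rate in
every stage. This is shown by propagating invariant cones through the
stages. A forward cone controls the growth of the unused part, and a
backward cone shows that the next signal direction inherits this growth.
Eventually the unused part is large enough to fit the remaining data by
itself, and learning stops.

\subsection{Paper organization}

Sections~\ref{sec:setup} and~\ref{sec:main} give the setting and the
results. Section~\ref{sec:example} derives the threshold informally.
Sections~\ref{sec:tools}--\ref{sec:proof} contain the proof.
Sections~\ref{sec:related} and~\ref{sec:discussion} cover related work and
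limitations. Appendix~\ref{app} proves the random-matrix lemmas.

\section{Preliminaries and Setup}\label{sec:setup}

\subsection{Notation}

The Euclidean norm of a vector and the Frobenius norm of a matrix are both
written $\norm{\cdot}$. The operator and nuclear norms are $\op{\cdot}$ and
$\norm{\cdot}_*$. The vertical stack of $P$ and $Q$ is $(P;Q)$. A vector or
matrix $S$ is \emph{$\epsilon$-close} to a subspace with orthogonal
projector $P$ if $\norm{S-PS}\le\epsilon\norm S$. A matrix is
\emph{diffuse} if $\op S\le d^{-1/3}\norm S$.

\subsection{Assumptions}

The dimension $d$ tends to infinity. The parameters
$a,\mu,\beta,\gamma>0$, the rank $r^*$ and the singular values of the target
stay fixed.

\begin{assumption}[Trace regression]\label{a1}
There are $n=\lfloor\beta d\rfloor$ independent inputs
$X_i\in\R^{d\times d}$ with i.i.d.\ standard Gaussian entries. Put
$(\cA Z)_i=\ip{X_i}{Z}/\sqrt n$. After the pretrained prediction is
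subtracted, the labels are $y=\cA\Delta^*$.
\end{assumption}

\begin{assumption}[Over-ranked adapter]\label{a2}
The factors are $B\in\R^{d\times r}$ and $A\in\R^{r\times d}$, with
$r\ge\mu d$. Initially $B_0=0$, and $A_0$ has i.i.d.\ $N(0,\alpha^2/r)$
entries independent of the data, where $\alpha^2=d^{-1-a}$.
\end{assumption}

\begin{assumption}[Separated spectrum]\label{a3}
The target $\Delta^*$ is deterministic and has rank $r^*$. Its singular
values satisfy $\sigma_1=1$ and $\sigma_{k+1}\le\gamma\sigma_k$.
\end{assumption}

Under squared loss, the excess risk of $\Delta$ is
$\frac12\norm{\Delta-\Delta^*}^2$.

\subsection{Estimator}

The estimator is $\Delta_t=B_tA_t$, where $(B_t,A_t)$ follows the gradient
flow of $\frac12\norm{y-\cA(BA)}^2$. For a matrix $S=(P;Q)$ with two blocks
of $d$ rows, and for $\rho\in\R^n$, define
\[
 Z(S)=PQ^\top,\qquad
 G(\rho)=\begin{pmatrix}0&\cA^*\rho\\(\cA^*\rho)^\top&0\end{pmatrix},
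 \qquad\text{so that}\quad
 \ip{\rho}{\cA Z(S)}=\tfrac12\ip{S}{G(\rho)S}.
\]
Put $U=(B;A^\top)$, $\rho_t=y-\cA\Delta_t$, $R_t=\norm{\rho_t}$ and
$G_t=G(\rho_t)$. Then
\begin{equation}\label{eq:flow}
 \dot U=G_tU,\qquad R\dot R=-\norm{G_tU}^2,\qquad
 B^\top B-AA^\top=-A_0A_0^\top .
\end{equation}
The last identity is the usual balancing law \citep{dhl}. Since $R$
decreases, the flow exists for all time. The \emph{propagator} of a time
interval is the solution map of $\dot x=G_tx$ over that interval.

\section{Main Results}\label{sec:main}

Put
\[
 \theta=\frac{2}{\sqrt\beta},\qquad
 k^*=\frac{\log(1+a)}{\theta}=\frac{\sqrt\beta}{2}\log(1+a).
\]

\subsection{Learning curve}

\begin{theorem}[Error of the trained adapter]\label{thm:curve}
For all $a,\mu,\varepsilon>0$ there is $\beta_0$ such that, for each
$\beta\ge\beta_0$, there is $\gamma>0$ with the following property. Under
Assumptions~\ref{a1}--\ref{a3}, with probability tending to one, $\Delta_t$
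converges to a matrix $\Delta_\infty$ with $\cA\Delta_\infty=y$, and
\[
 d^{-e-\varepsilon}\le\norm{\Delta_\infty-\Delta^*}\le d^{-e+\varepsilon},
 \qquad e=\max\{0,\ (1+a)\exp(-\theta r^*)-1\}.
\]
\end{theorem}

\subsection{Lower bound at all times}

\begin{theorem}[Number of learned directions]\label{thm:stop}
In the setting of Theorem~\ref{thm:curve}, with probability tending to one,
$\sigma_j(\Delta_t)\le d^{-1/2}$ for all $t\ge0$ and all
$j\ge(1+\varepsilon)k^*$. Hence, if $r^*\ge(1+\varepsilon)k^*$,
\[
 \inf_{t\ge0}\op{\Delta_t-\Delta^*}\ge\sigma_{r^*}-d^{-1/2}.
\]
\end{theorem}

\subsection{Sample complexity and rank selection}

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Fix $a,\mu,\varepsilon>0$. Let $\beta$ be sufficiently large and then
$\gamma$ sufficiently small. With probability tending to one:
\begin{enumerate}[label=(\roman*)]
\item if $\beta\ge(4+\varepsilon)r^{*2}/\log^2(1+a)$, the excess risk of
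$\Delta_\infty$ is at most $d^{-c}$, where $c=c(a,\varepsilon)>0$;
\item if $\beta\le(4-\varepsilon)r^{*2}/\log^2(1+a)$, the excess risk of
every $\Delta_t$ is at least $\sigma_{r^*}^2/4$.
\end{enumerate}
\end{corollary}

\begin{proof}
The two conditions say that $r^*/k^*$ is at most
$(1+\varepsilon/4)^{-1/2}$, or at least $(1-\varepsilon/4)^{-1/2}$. Apply
the two theorems with a smaller $\varepsilon$.
\end{proof}

\begin{remark}[The cost of over-ranking]
Nuclear-norm minimization recovers $\Delta^*$ exactly, whatever its
spectrum, once $\beta>6r^*$ \citep{crpw}. Empirical risk minimization at
rank $r^*$ does so once $\beta\ge Cr^*$, by restricted isometry \citep{cp}.
For large $r^*$ these conditions are compatible with case~(ii). Training an
over-ranked adapter by gradient flow thus multiplies the sample complexity
by a factor of order $r^*$.
\end{remark}

\section{Worked Example: Where the Threshold Comes From}\label{sec:example}

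This section is informal and is not used in the proofs. Suppose that $k-1$
directions have been learned, and that the unused directions of the adapter
have squared size $d^{-\delta}$. Initially $\delta=1+a$. After division by
$\sigma_k$, the gradient is a rank-one signal of size $1$ plus Gaussian noise
of operator norm $\theta$. The signal needs time $\frac12\delta\log d$ to
reach size one. Meanwhile the noise multiplies the unused squared sizes by
$d^{\theta\delta}$. Each stage therefore replaces $\delta$ by
$(1-\theta)\delta$.

There are of order $d$ unused directions, so their total mass reaches order
one at $\delta=1$. They then fit the residual without learning the next
direction. Solving $(1+a)(1-\theta)^k=1$ gives $k\approx k^*$.
Table~\ref{tab} evaluates the resulting threshold.

The square comes from non-commutativity. A sum of $k$ independent noise
matrices has norm of order $\theta\sqrt k$, which would give a threshold
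linear in $r^*$. The flow instead multiplies their exponentials, and the
growth rates add up to $\theta k$.

\begin{table}[h]
\centering
\caption{Leading-order threshold from Corollary~\ref{cor:threshold}.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
Initialization scale $\alpha$ & $d^{-1}$ & $d^{-2}$ & $d^{-5}$ & $d^{-50}$\\
\midrule
Threshold for $n/(r^{*2}d)$ & $8.33$ & $2.08$ & $0.75$ & $0.19$\\
\bottomrule
\end{tabular}
\end{table}

\section{Tools for the Proof}\label{sec:tools}

The parameters are chosen in order: $\theta$ small, then $\gamma$ small, then
$d$ large. The constant $C_0$ is absolute, $C$ and $c$ may depend on $a$ and
$\mu$, and $C_\beta$, $c_\beta$ and $O_\beta$ may also depend on $\beta$. A
term $o_\gamma(1)$ tends to zero when $d\to\infty$ and then $\gamma\to0$. A
term $o_\theta(1)$ tends to zero when, after that, $\theta\to0$.

\subsection{The random design}

By rotation invariance, assume $\Delta^*=\sum_k\sigma_ke_ke_k^\top$. Its
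partial sums are written $\Delta^*_{<k}$ and $\Delta^*_{\le k}$. Let
$K_0=\lceil2k^*\rceil$ and $k\le K_0$. Let $\cT_k$ be the space of matrices
supported on the union of the first $k$ rows and the first $k$ columns. Let
$\Pi_k$ be the projector onto $(\cA\cT_{k-1})^\perp$. The idealized residual
and gradient of stage $k$ are
\[
 \rho_k^\circ=\Pi_k\cA(e_ke_k^\top),\qquad H_k=G(\rho_k^\circ).
\]
Note that $\cA^*\rho^\circ_k$ vanishes on the first $k-1$ rows and columns.
Let $F_k(p)$ be the span of the top $\lfloor pd\rfloor$ eigenvectors of
$H_k$, and let $E_k(p)$ be the same span without the first eigenvector. For
$1\le j\le4K_0+4$, abbreviate
\[
 F_k^j=F_k(j^2\theta^{7/2}),\qquad E_k^j=E_k(j^2\theta^{7/2}).
\]
These spaces have dimension at most $C\theta^{3/2}d$.

The next four lemmas hold with probability tending to one and are proved in
Appendix~\ref{app}. They are applied a bounded number of times.

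\begin{lemma}[Isometry]\label{lem:rip}
\begin{enumerate}[label=(\alph*)]
\item If $Z$ has rank at most $4K_0$, then
$0.9\norm Z\le\norm{\cA Z}\le1.1\norm Z$. Hence $\op{G(\rho)}\le2\norm\rho$
and $\norm{\cA Z}\le2\norm Z_*$ for all $\rho$ and $Z$.
\item $\norm{G(\rho)S}\le C_0\norm\rho\,(\theta\norm S+\op S)$ for all $\rho$
and $S$.
\item If $Z$ has rank at most two and vanishes on the first $k-1$ rows and
columns, then $\op{\cA^*\Pi_k\cA Z-Z}\le C\theta\norm Z$ and
$\norm{\Pi_k\cA Z}=(1+O(\theta))\norm Z$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Spectrum]\label{lem:spec}
The extreme eigenvalues of $H_k$ are $\pm(1+O(\theta))$, with eigenvectors
within $C\theta$ of $(e_k;\pm e_k)/\sqrt2$. All other eigenvalues have
modulus at most $\theta+o(1)$. For fixed $p\in(0,1)$, the
$\lfloor pd\rfloor$-th largest converges to $\theta_kq(p)$. Here
$\theta_k=(1+O(\theta))\theta$, and $q$ is a fixed continuous, strictly
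decreasing function with $q(0)=1$.
\end{lemma}

\begin{lemma}[Angles between stages]\label{lem:angle}
Let $k\ge2$, fix $0<p<p'\le c$, and put
$\omega=c(\sqrt{p'}-\sqrt p)-C(p'^{3/2}+\theta^2)$. Every unit vector of
$E_{k-1}(p)$ has a projection of length at least $\omega$ on $F_k(p')$.
Every unit vector of $F_k(p)$ has a projection of length at least $\omega$ on
$E_{k-1}(p')$. For consecutive superscripts $j$ and $j+1$, one has
$\omega\ge c\theta^{7/4}$.
\end{lemma}

\begin{lemma}[Thin subspaces]\label{lem:thin}
Fix $\epsilon>0$. Let $\cS\subset\R^{2d}$ be a subspace of dimension at most
$\epsilon^2d$, determined by $H_{k-1}$ and $H_k$. For every $\epsilon'$ and
every diffuse $\chi$ that is $\epsilon'$-close to $\cS$:
\begin{enumerate}[label=(\alph*)]
\item $|\ip{\rho}{\cA Z(\chi)}|\le
C(\epsilon+\epsilon')\theta\norm\rho\norm\chi^2$ for all $\rho\in\ran\Pi_k$
orthogonal to $\rho_k^\circ$. If $\cS$ depends only on $H_{k-1}$, this holds
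for all $\rho\in\ran\Pi_k$.
\item If $\norm{H_k\chi}\ge h\theta\norm\chi$ with $h\le1$ and
$\epsilon+\epsilon'\le ch$, then
$\norm{G(\rho)\chi}\ge ch\theta\norm\rho\norm\chi$ for all
$\rho\in\ran\Pi_k$.
\end{enumerate}
\end{lemma}

\subsection{Invariant cones}

\begin{lemma}[Cone estimate]\label{lem:cone}
Let $H$ be symmetric. Let the vector or matrix $x_t$ solve
$\dot x=s_tHx+f_t$, where $s_t\ge0$ and
$\int_0^t\norm{f}/\norm{x}\le\epsilon$. Put $\ell=\int_0^ts$, and let $Q$ be
the spectral projector of $H$ for $[h,\infty)$.
\begin{enumerate}[label=(\alph*)]
\item The angle $\arcsin(\norm{Qx}/\norm x)$ decreases by at most $\epsilon$
on $[0,t]$.
\item If $\norm{Qx}\ge\varphi\norm x$ on $[0,t]$, then
$\norm{x_t}\ge\varphi\, e^{h\ell-\epsilon/\varphi}\norm{x_0}$. Moreover, for
$h'<h$, $x_t$ is $(e^{-(h-h')\ell}/\varphi+2\epsilon/\varphi^2)$-close to the
spectral subspace for $[h',\infty)$.
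\end{enumerate}
\end{lemma}

\begin{proof}
The term $s_tHx$ does not decrease $\norm{Qx}/\norm{(I-Q)x}$, and $f$ moves
$x/\norm x$ at speed at most $\norm f/\norm x$. This gives (a). For (b),
integrate $\frac{d}{dt}\norm{Qx}\ge hs_t\norm{Qx}-\norm f$. If $Q'$ is the
projector for $(-\infty,h')$, the ratio
$\varrho=\norm{Q'x}/\norm{Qx}\le1/\varphi$ satisfies
$\dot\varrho\le-(h-h')s_t\varrho+2\varphi^{-2}\norm f/\norm x$.
\end{proof}

\section{Analysis of One Stage}\label{sec:stage}

Let $h_*=\theta\bigl(1-\frac1{100(1+a)}\bigr)$. Fix a small $p_*=p_*(a)$ with
$q(p_*)\ge1-\frac1{200(1+a)}$. Then choose constants
\[
 c_1\gg c_2\gg c_3\gg c_4\gg 1/L,
\]
each small in terms of the preceding ones, all before $\theta$. The generic
constants $C,c$ may depend on $c_1$ and $c_2$, but not on $c_3$, $c_4$ or
$L$.

In stage $k$, rescale $(U,y,t)$ to $(U/\sqrt{\sigma_k},y/\sigma_k,\sigma_kt)$
and shift time. Thus $\sigma_k=1$, $\sigma_{k-1}\ge1/\gamma$ and
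$\sigma_{k+1}\le\gamma$, with $\sigma_{r^*+1}=0$. A fixed orthogonal change
of the columns of $U$ commutes with the flow. After such a change, write
$U=(V,\psi)$, where $V$ consists of $k-1$ \emph{learned} columns. Put
\[
 M=\norm\psi^2,\qquad T=\norm\psi^2-\op\psi^2 .
\]
Stage~1 starts with $\psi_0=U_0$. For $k\ge2$, the previous stage ends at
time $-\sqrt\gamma$, with $R\le40$ and $M\le C/\theta$. The propagator of the
pause $[-\sqrt\gamma,0]$ is $I+O(\sqrt\gamma)$. The following entry
conditions are assumed here and verified inductively in
Section~\ref{sec:proof}.
\begin{enumerate}[label=(S\arabic*)]
\item $\norm{\psi_0}^2\ge d^{-1-a}$ and
$\op{\psi_0}\le d^{-0.45}\norm{\psi_0}$.
\item If $k\ge2$, then $\psi_0$ is $\theta^{1.8}$-close to $F_{k-1}^{4k}$.
\item For some $\nu_k>0$, $\norm{\psi_0^\top x}^2\ge\nu_k\norm x^2$ for all
$x$ that are $\theta^{1.8}$-close to $F_k^{4(K_0-k)+4}$.
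\end{enumerate}
A diffuse matrix has negligible mass along any single direction. So (S2) and
Lemma~\ref{lem:angle} give
\begin{equation}\label{eq:overlap}
 \norm{P_{F_k^{4k+1}}\psi_0}\ge c\theta^{7/4}\norm{\psi_0},\qquad
 \norm{P_{F_k(p)}\psi_0}\ge c\sqrt p\,\norm{\psi_0}
 \quad\text{for }p\in\{p_*,c_4^2/2\},
\end{equation}
with $c$ independent of $c_1$ and $c_2$. For $k=1$ these bounds hold with
probability tending to one, because $A_0$ is Gaussian and independent of
$H_1$.

The stage ends at the first time $t_e\ge0$ at which
\[
 R\le c_1\theta T\qquad\text{or}\qquad R\le40\,\sigma_{k+1}.
\]
It is \emph{terminal} if the first inequality holds at $t_e$, and
\emph{regular} otherwise.

\subsection{Step 1: The learned columns}

Let $Z^*$ minimize $\norm{y-\cA Z}$ over matrices of rank at most $k-1$, and
let $\rho^*=y-\cA Z^*$.

\begin{lemma}[Fast relaxation]\label{lem:learned}
One has $\rho^*=\rho_k^\circ+O_\beta(\gamma)$. As long as $M\le C_\beta$, for
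$t\ge0$ and all $\rho\in\R^n$,
\begin{align}
 \rho_t&=\rho_k^\circ-\Pi_k\cA Z(\psi_t)+O_\beta(\gamma),\label{eq:l1}\\
 \norm{\rho_t-\rho^*}&\le C_\beta(M_t+\gamma e^{-t}),\label{eq:l2}\\
 \norm{(I-\Pi_k)\rho}&\le C_0\sigma_{k-1}^{-1/2}\norm{G(\rho)V_t}
   +C_\beta\gamma\norm\rho\qquad(k\ge2).\label{eq:l3}
\end{align}
\end{lemma}

\begin{proof}
For $k=1$ one has $\rho^*=y$ and $\Pi_1=I$, and the claims are immediate. Let
$k\ge2$, $\sigma=\sigma_{k-1}$, $V=(P;Q)$ and $Z_1=PQ^\top$. By
Lemma~\ref{lem:rip}(a), $Z_1$ and $Z^*$ are within $C_\beta$ of
$\Delta^*_{<k}$. Their $(k-1)$-th singular values are therefore at least
$\sigma/2$. Their row and column projectors are within $C_\beta\gamma$ of
those of $\Delta^*_{<k}$. The balancing law gives
$P^\top P=Q^\top Q+o(1)$, so both matrices are at least $\sigma I/4$. The
projection of $\cA^*\rho$ on the tangent space to the rank-$(k-1)$ matrices
at $Z_1$ thus has norm at most $2\sigma^{-1/2}\norm{G(\rho)V}$. Since
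$\norm{(I-\Pi_k)\rho}\le2\norm{P_{\cT_{k-1}}\cA^*\rho}$, this gives
\eqref{eq:l3}.

Let $g=\norm{G_tV}^2$. One has
$\dot Z_1=PP^\top\cA^*\rho_t+(\cA^*\rho_t)QQ^\top$. The two terms have a
nonnegative inner product, so $\norm{\dot Z_1}^2\ge\sigma g/4$. Also
$\norm{\frac d{dt}\cA Z(\psi)}\le4RM$ and $|\dot M|\le4RM$. Hence
\[
 \dot g=2\ip{G_tV}{G_t^2V}+2\ip{\dot\rho}{\cA\dot Z_1}
 \le4Rg-\norm{\cA\dot Z_1}^2+(4RM)^2\le-\sigma g/10+CM^2 .
\]
By \eqref{eq:flow}, $\int g\le800$. So $g\le800\sigma$ at some time within
$1/\sigma$ of the start of the pause. Integrating from that time gives
\begin{equation}\label{eq:g}
 \sqrt{g_t/\sigma}\le C\gamma(e^{-t}+M_t)\qquad(t\ge0).
\end{equation}

If $Z$ has column and row projectors $P_1$ and $P_2$, then for any $Z'$,
\[
 (I-P_1)Z'(I-P_2)=(I-P_1)(Z'-Z)\,Z'^{+}\,(Z'-Z)(I-P_2).
\]
So, for any two of $Z_1$, $Z^*$ and $\Delta^*_{<k}$, the component of one
that is normal at the other has nuclear norm at most $2\gamma$ times their
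squared distance. In particular $\Pi_k\cA Z_1=O_\beta(\gamma)$. With
\eqref{eq:l3} and \eqref{eq:g}, this proves \eqref{eq:l1}. The same argument
applies to $\rho^*$, because the tangent component of $\cA^*\rho^*$ at $Z^*$
vanishes.

Finally let $Y=Z^*-Z_1$, so that $\cA Y=\rho_t-\rho^*+\cA Z(\psi)$. Pair this
identity with $\cA Y$ and split into tangent and normal components:
\[
 0.81\norm Y^2\le C\bigl(\sqrt{g/\sigma}+M\bigr)\norm Y+C\gamma\norm Y^2 .
\]
Together with \eqref{eq:g}, this proves \eqref{eq:l2}.
\end{proof}

Put $H=G(\rho^*)=H_k+O_\beta(\gamma)$. Let $\pm\lambda$ be its extreme
eigenvalues, with unit eigenvectors $w$ and $\bar w$. Then
$\lambda=1+O(\theta)$, and the other eigenvalues have modulus at most
$\theta'=\theta+o_\gamma(1)$. Define
\[
 s_t=\frac{\max\{\ip{\rho_t}{\rho^*},0\}}{\norm{\rho^*}^2},\quad
 \rho'_t=\rho_t-s_t\rho^*,\quad
 \ell_t=\int_0^ts,\quad J_t=\theta\int_0^t\norm{\rho'},
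\]
so that $G_t=s_tH+G(\rho'_t)$. Steps~2--4 prove that throughout the stage
\begin{equation}\label{eq:boot}
 \norm{\rho'}\le c_3,\quad J\le c_3,\quad M\le\theta^{-2},\quad
 \text{and}\quad \dot R\le-R/100\ \text{ whenever }R\le c_2 .
\end{equation}
By \eqref{eq:l1}, (S2) and Lemma~\ref{lem:thin}(a),
$\rho_0=\rho^*+o_\theta(1)$. So \eqref{eq:boot} holds strictly at time $0$,
and $R\le2$ from then on. Fix a finite $t'\le t_e$ such that \eqref{eq:boot}
holds on $[0,t')$. By continuity, it suffices to prove it strictly on
$[0,t']$.

\subsection{Step 2: Separating signal and bulk}

Let $t_b$ be the smaller of $t'$ and the first time at which $R=c_2$. On
$[0,t_b]$ one has $s_t\ge c_2/2$. On $[t_b,t']$ one has $\int R\le100c_2$, so
the propagator there is within $1/10$ of the identity.

On $[0,t_b]$, the bound $\op{G(\rho')}\le2c_3\ll s_t$ shows that the cone
$\{x:|\ip wx|\ge\norm x/\sqrt2\}$ is invariant under $\dot x=G_tx$. Inside
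the cone, $|\ip wx|$ grows at exponential rate at least $c_2/4$. Outside it,
the component orthogonal to $w$ grows at rate at most
$\theta's_t+3\norm{\rho'}$.

Choose a unit vector $\xi$ parallel to $\psi_{t'}^\top w$. Define the
\emph{signal} $z$ and the \emph{bulk} $\chi$ by
\[
 z_t=\psi_t\xi,\qquad \chi_t=\psi_t(I-\xi\xi^\top).
\]
Both solve $\dot x=G_tx$, and $Z(\psi)=Z(z)+Z(\chi)$. Every combination of
the columns of $\chi$ is orthogonal to $w$ at time $t'$, so it stays outside
the cone on $[0,t_b]$. Therefore
\begin{equation}\label{eq:up}
 \op{\chi_t}\le C_\beta\,e^{\theta'\ell_t}\op{\psi_0}\qquad(t\le t').
\end{equation}

While $\chi$ is diffuse, $T=(1+o(1))\norm\chi^2$, and
Lemma~\ref{lem:rip}(b) allows Lemma~\ref{lem:cone} to be applied to $\chi$
with $\epsilon=2C_0J_t$. Take $h=h_*$ and use \eqref{eq:overlap}. This gives
$c_*>0$, depending only on $a$ and $\mu$, with
\begin{equation}\label{eq:low}
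 \norm{H_k\chi_t}\ge c_*\theta\norm{\chi_t},\qquad
 \norm{\chi_t}\ge c_*e^{h_*(\ell_t-\ell_{t_1})}\norm{\chi_{t_1}}
 \quad(t_1\le t).
\end{equation}
Since $\theta T\le C$ during the stage, (S1) and \eqref{eq:low} give
$\theta\ell_t\le(1+a)\log d$. The right side of \eqref{eq:up} is then at most
$d^{-0.4}\norm{\chi_t}$. Hence $\chi$ stays diffuse on all of $[0,t']$. Also
$t_b\le C_\beta\log d$, and $\norm z\le d^{-1/3}$ until $z$ enters the cone.
The exponential growth of $\chi$ and $z$ now gives, for $t\le t_b$,
\begin{equation}\label{eq:int}
 \theta\int_0^tT\le CT_t,\qquad \int_0^t\norm\chi\le C_\beta,\qquad
 \int_0^t\norm z\le C\norm{z_t}+d^{-1/4}.
\end{equation}

Let $b=\cA Z(\chi)$, so that $\norm b\le C_0\theta T$. Write
$\Pi_kb=m\rho_k^\circ+b_\perp$ with $b_\perp\perp\rho_k^\circ$. Write
$z=(u;v)$, and let $\bar u,\bar v$ be $u,v$ with the first $k-1$ coordinates
set to zero. Put
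\[
 D=(1-m)e_ke_k^\top-\bar u\bar v^\top,\qquad
 D'=\bar u\bar v^\top-u_kv_ke_ke_k^\top .
\]
By \eqref{eq:l1},
\begin{equation}\label{eq:res}
 \rho_t=\Pi_k\cA D-b_\perp+O_\beta(\gamma)
       =D_{kk}\,\rho^*-\Pi_k\cA D'-b_\perp+\zeta_t ,
\end{equation}
where $\norm{\zeta_t}\le C_\beta\gamma$. By \eqref{eq:l2}, also
$\norm{\zeta_t}\le C_\beta(M_t+\gamma e^{-t})$. Since
$\min\{\gamma,M\}\le\sqrt{\gamma M}$, \eqref{eq:int} gives
$\int_0^{t_b}\norm\zeta=o_\gamma(1)$. Whenever $\ip{\rho_t}{\rho^*}\ge0$,
\begin{equation}\label{eq:perp}
 \norm{\rho'}\le2\norm{D'}+\norm{b_\perp}+\norm\zeta .
\end{equation}

\subsection{Step 3: The bulk stays near a thin subspace}

Call $t$ \emph{early} if $\theta\ell_t\le L$, and \emph{late} otherwise. At
early times $\norm z\le C_\beta\op{\psi_0}=o(1)$. Also $R>c_2$ at such times,
since otherwise $\norm b\le C_0c_2/c_1$ and \eqref{eq:l1} would give
$R\ge1/2$. So the early period lasts at most $CL/\theta$.

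Let $k\ge2$, and let $\tilde H$ be $H_k$ with its two extreme eigenvalues
replaced by zero. Because $\chi$ is diffuse, Duhamel's formula gives at early
times
\[
 \norm{\chi_t-e^{\ell_t\tilde H}\chi_0}
 \le C_L\bigl(J_t+o_\gamma(1)\bigr)\norm{\chi_t}.
\]
Expand the exponential to degree $\lceil\log(1/\theta)\rceil$ and use (S2).
It follows that $\chi_t$ is $(o_\theta(1)+C_LJ_t)$-close to
\[
 \cS=\sum_{0\le i\le\lceil\log(1/\theta)\rceil}\tilde H^iF_{k-1}^{4k},
 \qquad \dim\cS\le\theta d .
\]
Lemma~\ref{lem:thin}(a) gives $\norm{b_\perp}\le(o_\theta(1)+C_LJ_t)\theta T$.
By \eqref{eq:perp} and Gr\"onwall's inequality, $J_t=o_\theta(1)$ throughout
the early period. For $k=1$ the same conclusion holds, because $T=o(1)$ at
early times.

At the end of the early period, apply Lemma~\ref{lem:cone} with
\eqref{eq:overlap} for $p=c_4^2/2$. If $L$ is large enough, $\chi$ is then
$c_4$-close to an upper spectral subspace of $H$ whose vectors are
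$o_\gamma(1)$-close to $F_k(c_4^2)$. By Lemma~\ref{lem:cone}(a), $\chi_t$ is
$C(c_4+J_t)$-close to $F_k(c_4^2)$ at all late times. Hence
\begin{equation}\label{eq:bperp}
 \norm{b_\perp}\le C(c_4+J_t)\,\theta T .
\end{equation}
This holds at all times except in the early period of stage~1. There
$\norm{b_\perp}=o(1)$ for a bounded time, which affects none of the estimates
below.

\subsection{Step 4: The signal stays aligned}

Assume $t_e>0$, as otherwise \eqref{eq:boot} is already proved. Then
$\theta T\le R/c_1$, so $\norm{b_\perp}\le Cc_3R$. Define
\[
 \kappa=\theta+\sup\{\norm{b_\perp}/R:\ t\le t',\ R\ge\theta^3\}\le Cc_3 .
\]
While $R\ge\theta^3$, \eqref{eq:res} and Lemma~\ref{lem:rip}(c) give
$\norm D\le3R$ and $\op{\cA^*\rho_t-D}\le C\kappa R$. Let $N$ be the norm of
$z$ after deleting the coordinates $u_k$ and $v_k$. The matrix $D$ does not
increase $N$, because
\[
 \ip{u-u_ke_k}{Dv}=-\norm{\bar v}^2\sum_{i>k}u_i^2\le0,
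\]
and likewise for $v$. So $\dot N\le C\kappa R\norm z$ while $R\ge\theta^3$.
After that, $\int R\le100\theta^3$. With \eqref{eq:int}, this gives
\begin{equation}\label{eq:N}
 N\le C\kappa\norm z+d^{-1/5},\qquad \norm{D'}\le2N\norm z .
\end{equation}
The balancing law gives $\norm u^2=\norm v^2+o(1)$, and
$u_kv_k=1-m-D_{kk}$ is at most $C$ in modulus. Hence $\norm z\le C$ and
$M\le C/\theta$.

Next, \eqref{eq:perp} gives $\norm{\rho'}\le\min\{R,C\kappa\}$. This remains
true after $\ip{\rho_t}{\rho^*}$ first vanishes, because $R=\norm{\rho'}$ at
that moment and $R$ decreases. Use \eqref{eq:int} before $t_b$ and the
exponential decay of $R$ afterwards:
\begin{equation}\label{eq:total}
 \int_0^t\norm{\rho'}\le C\kappa\log(1/\kappa)
 +\int_0^{\min\{t,t_b\}}\norm{b_\perp}.
\end{equation}
By \eqref{eq:bperp},
$J_t\le C\theta+C\int_0^{\min\{t,t_b\}}(c_4+J)\,\theta^2T$. By
\eqref{eq:int}, $\int_0^{t_b}\theta^2T\le C$. Gr\"onwall's inequality gives
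$J\le Cc_4$. Hence $\kappa\le Cc_4$ and $\norm{\rho'}\le Cc_4$. The first
three bounds of \eqref{eq:boot} are now strict.

For the last bound, suppose $R\le c_2$. Then $u_kv_k\ge0.9$. Both $d$-row
blocks of $(V,z)$ therefore have squared smallest singular value at least
$1/2$. Their column spaces are within angle $C\kappa$ of
$\operatorname{span}(e_1,\dots,e_k)$. Let $Z_2=Z(V)+Z(z)$. One can write
$b=\cA Y+b_\perp$ with $Y\in\cT_k$ and $\norm Y\le2\norm b\le CR$. Put
$W=\Delta^*_{\le k}-Z_2-Y$. Then
\[
 \norm{\rho_t-\cA W}\le4\sigma_{k+1}+\norm{b_\perp}\le R/5,
 \qquad\text{so}\qquad\norm W\le3R .
\]
The component of $W$ normal at $Z_2$ has norm at most
$C\kappa(\norm{\Delta^*_{\le k}-Z_2}+\norm Y)\le C\kappa R$. Since
$\ip{\cA^*\rho_t}{W}\ge4R^2/5$, the tangent component of $\cA^*\rho_t$ at
$Z_2$ has norm at least $R/6$. Thus $\norm{G_tU}^2\ge R^2/72$, which
completes the proof of \eqref{eq:boot}.

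The time $t_b$ is at most $C_\beta\log d$. After it, $R$ decays exponentially
while $T$ changes by a bounded factor. So $t_e$ is finite.

\subsection{Step 5: Passing to the next stage}

Below, $\eta\ge\theta$ denotes a quantity that is $o_\theta(1)$.

\begin{lemma}[Stage length and growth]\label{lem:next}
If $t'\le t_e$ and $T_{t'}\le\sqrt\gamma$, then
\begin{equation}\label{eq:len}
 2\lambda\ell_{t'}\le\log(1/\nu_k)+C_\beta .
\end{equation}
If the stage is regular, then $T_{t_e}\le\sqrt\gamma$, and $\ell=\ell_{t_e}$
satisfies $2\lambda\ell\ge\log(1/\op{\psi_0}^2)-C_\beta$. In that case take
$(V,z)$ as the learned columns of stage $k+1$, and $\chi$ as its matrix
$\psi$. Then (S2) and (S3) hold for stage $k+1$. In the present units, one can
take $\nu_{k+1}=c_\beta e^{2(1-\eta)\theta\ell}\nu_k$.
\end{lemma}

\begin{proof}
In a regular stage, $T_{t_e}\le40\gamma/(c_1\theta)\le\sqrt\gamma$. Also
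$\norm{z_{t_e}}\ge1$, while the propagator has norm at most
$C_\beta e^{\lambda\ell}$. This gives the lower bound on $\ell$, and (S1)
then gives $\ell\ge\frac1{10}\log d$. For \eqref{eq:len} one may also assume
$\ell_{t'}\ge\frac1{10}\log d$, because $\nu_k\le\op{\psi_0}^2$.

\emph{Size of the perturbation.} Suppose $T_{t'}\le\sqrt\gamma$. By
\eqref{eq:low} and \eqref{eq:int}, $\kappa\le2\theta$ and
$\int_0^{t_b}\norm{b_\perp}=o_\gamma(1)$. Let
$P_b=I-ww^\top-\bar w\bar w^\top$. By Lemma~\ref{lem:spec}, $P_b$ maps
$(e_k;0)$ and $(0;e_k)$ to vectors of length at most $C\theta$. So
\eqref{eq:res} and Lemma~\ref{lem:rip}(c) give
\[
 \op{P_bG(\rho')P_b}\le
 C\bigl(\theta\norm{\rho'}+\theta N\norm z+N^2+\norm{b_\perp}+\norm\zeta\bigr).
\]
After $t_b$, the residual reaches $\theta^3$ within time $C\log(1/\theta)$.
From then on $\int\norm{\rho'}\le100\theta^3$. By \eqref{eq:int},
\eqref{eq:N} and \eqref{eq:total},
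\begin{equation}\label{eq:small}
 \int_0^{t'}\op{G(\rho')}\le f,\qquad
 \int_0^{t'}\op{P_bG(\rho')P_b}\le f^2,\qquad f=\theta^{0.95}.
\end{equation}
On $[0,t_b/2]$ the signal has norm at most $d^{-c}$. Therefore
\begin{equation}\label{eq:half}
 \int_0^{t_b/2}\norm{\rho'}=o_\gamma(1),\qquad \ell_{t_b/2}\ge c\log d .
\end{equation}

\emph{Length of the stage.} Let $\Phi$ be the propagator of $[0,t']$. Since
$G_t$ is symmetric, $\Phi^\top$ is the propagator of the same generators taken
in reverse order. Apply Lemma~\ref{lem:cone} to this reversed flow, starting
from $w$, with $Q=ww^\top$. By \eqref{eq:small},
$\norm{\Phi^\top w}\ge ce^{\lambda\ell_{t'}}$. By \eqref{eq:half},
$\Phi^\top w$ is $o_\gamma(1)$-close to the span of $w$. So (S3) gives
\[
 M_{t'}\ge\norm{\psi_0^\top\Phi^\top w}^2\ge c\nu_ke^{2\lambda\ell_{t'}},
\]
which proves \eqref{eq:len}.

Now let the stage be regular and let $t'=t_e$. Let $Q^j$ be the upper spectral
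projector of $H$ whose level is midway between the limiting lowest eigenvalues
of $F_k^j$ and $F_k^{j+1}$. By the Davis--Kahan theorem, vectors of $F_k^j$
are $o_\gamma(1)$-close to $\ran Q^j$, and vectors of $\ran Q^j$ are
$o_\gamma(1)$-close to $F_k^{j+1}$. These levels are at least
$(1-\eta)\theta$, and consecutive ones differ by at least $c_\beta$.

\emph{Forward cone.} By \eqref{eq:overlap}, \eqref{eq:half} and
Lemma~\ref{lem:cone}, $\chi_{t_b/2}$ is $o_\gamma(1)$-close to
$\ran Q^{4k+2}$. Because $\chi$ is diffuse, the rest of the stage costs an
angle of at most $2C_0J_{t_e}\le C\theta f$. The pause costs $o_\gamma(1)$.
This proves (S2) for stage $k+1$.

\emph{Backward cone.} Let $j=4(K_0-k)$. To allow for the pause, let $x$ be a
unit vector that is $2\theta^{1.8}$-close to $F_{k+1}^j$. Vectors of
$F_{k+1}^j$ vanish in the $k$-th coordinate of both blocks. So
Lemmas~\ref{lem:spec} and~\ref{lem:angle} give
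\[
 \norm{x-P_bx}\le C\theta,\qquad \norm{Q^{j+1}P_bx}\ge c\theta^{7/4}.
\]
By the choice of $\xi$, there is a scalar $\tau$ with
$\chi_{t_e}^\top x=\psi_0^\top\Phi^\top(x-\tau w)$. Run the reversed flow from
$x-\tau w$, and call the solution $x'$. Its initial norm is at least $1/2$.

Lemma~\ref{lem:cone}(a), with $Q=I-\bar w\bar w^\top$, gives
$|\ip{\bar w}{x'}|\le2f\norm{x'}$ throughout. As long as
$|\ip w{x'}|<3f\norm{x'}$, the vector $P_bx'$ satisfies the hypothesis of
Lemma~\ref{lem:cone} with $\epsilon\le Cf^2\ll\theta^{7/4}$, by
\eqref{eq:small}. It therefore keeps its overlap with $\ran Q^{j+1}$. If
$|\ip w{x'}|\ge3f\norm{x'}$ at some time, then $|\ip w{x'}|\ge f\norm{x'}$
from that time on, and $w\in\ran Q^{j+1}$. In both cases
\[
 \norm{Q^{j+1}x'}\ge c\theta^{7/4}\norm{x'}\qquad\text{throughout.}
\]
By Lemma~\ref{lem:cone}(b), the final value of $x'$ has norm at least
$c_\beta e^{(1-\eta)\theta\ell}$. By \eqref{eq:half}, it is
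$o_\gamma(1)$-close to $\ran Q^{j+2}$, and hence to $F_k^{j+4}$. Applying
(S3) to it proves (S3) for stage $k+1$.
\end{proof}

\subsection{Step 6: A terminal stage ends learning}

Write $\asymp$ for equality up to positive factors that do not depend on $d$.

\begin{lemma}[Convergence]\label{lem:terminal}
If stage $k$ is terminal, the flow converges to an interpolant. From the start
of the stage onward, $\sigma_{k+1}(\Delta_t)\le d^{-1/2}$. Moreover
$\norm{\Delta_\infty-\Delta^*}\asymp T_{t_e}$, and $T_{t_e}\asymp1$ if
$k<r^*$.
\end{lemma}

\begin{proof}
Take $t'=t_e$ and write $T=T_{t_e}$. In this paragraph $c$ and $C$ do not
depend on $c_1$ or $c_2$. Step~3, \eqref{eq:low} and Lemma~\ref{lem:thin}(b)
give
\[
 \norm{G(\rho)\chi_{t_e}}^2\ge c\theta^2T\norm\rho^2
 \qquad(\rho\in\ran\Pi_k).
\]
(Stage~1 cannot end at an early time, since $T=o(1)$ and $R>c_2$ there.)
Continue the flow as long as $\int_{t_e}^tR\le1/\theta$ and
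$\norm{\chi_t-\chi_{t_e}}\le c'\sqrt T$, for a small constant $c'$. The
propagator then has norm at most $C_\beta$. So $\chi_t$ stays diffuse and
$M\le C_\beta$. By Lemma~\ref{lem:rip}(b), the displayed bound persists for
$\chi_t$, with a smaller $c$, and extends to all $\rho$ with
$\norm{(I-\Pi_k)\rho}\le c'\norm\rho$. For every other $\rho$, \eqref{eq:l3}
gives $\norm{G(\rho)V_t}^2\ge c\norm\rho^2/\gamma\ge\theta^2T\norm\rho^2$.
Hence $\dot R\le-c\theta^2TR$, and so
\[
 \theta\int_{t_e}^tR\le Cc_1,\qquad
 \norm{\chi_t-\chi_{t_e}}\le Cc_1\sqrt T .
\]
For small $c_1$, both continuation conditions therefore hold for all time.
Thus $R$ decays exponentially and $U_t$ converges. Since $Z_2=Z(V)+Z(z)$ has
rank at most $k$, one has $\sigma_{k+1}(\Delta_t)\le\op{\chi_t}^2\le d^{-1/2}$.

Both $T$ and the final error are at most $C_\beta$. If $k<r^*$, then
$c_1\theta T\ge R_{t_e}\ge40\sigma_{k+1}$, and the error is at least
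$\sigma_{k+1}-o(1)$. If $k=r^*$ and $t_e$ is early, then $c_1\theta T\ge c_2$.
In that case $z$ stays $o(1)$, so the error is at least $1-o(1)$.

It remains to treat $k=r^*$ with $t_e$ late. Then $\chi_\infty$ is close to
$F_k(c_4^2)$, on which $H_k\ge0.9\,\theta$. So
$\ip{\chi_\infty}{H_k\chi_\infty}\ge\theta T/2$, and
$\norm{b_\infty}\asymp T$. Interpolation gives $\cA(\Delta^*-Z_2)=b_\infty$,
hence $\norm{\Delta^*-Z_2}\asymp T$ by Lemma~\ref{lem:rip}(a). Finally,
$\norm{Z(\chi_\infty)}\le\op{\chi_\infty}\norm{\chi_\infty}=o(T)$.
\end{proof}

\section{Proof of Theorems~\ref{thm:curve} and~\ref{thm:stop}}\label{sec:proof}

Factors that do not depend on $d$, including changes of units, are now written
$d^{o(1)}$.

\paragraph{The first stage.}
The Gaussian singular value bounds in Appendix~\ref{app} give
$\op{U_0}\le C\alpha$, and $\norm{U_0}^2=(1+o(1))d\alpha^2$. This is (S1).
The two blocks of a vector in $F_1^{4K_0}$ have equal norms. The lower block
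lies in a subspace that is independent of $A_0$ and has dimension at most
$C\theta^{3/2}d\ll r$. The same bounds therefore give (S3) with
$\nu_1=\alpha^2/4$.

\paragraph{The recursion.}
Suppose that the first $k$ stages are regular, with final values
$\ell^{(1)},\dots,\ell^{(k)}$ of $\ell_t$. Put
\[
 x_k=\frac{2\theta}{\log d}\sum_{j\le k}\ell^{(j)},\qquad \delta_k=1+a-x_k .
\]
By \eqref{eq:up} and Lemma~\ref{lem:next}, stage $k+1$ starts with
\[
 d^{-1-a+(1-\eta)x_k-o(1)}\le\nu_{k+1}\le\op{\psi_0}^2
 \le d^{-1-a+(1+\eta)x_k+o(1)} .
\]
The subspace in (S3) has dimension at least $c_\beta d$, so
$c_\beta d\nu_{k+1}\le\norm{\psi_0}^2\le C_\beta$. This forces
$x_k\le a+O(\eta)$. Consequently
\begin{equation}\label{eq:scales}
 \nu_{k+1},\ \op{\psi_0}^2=d^{-\delta_k+O(\eta)},\qquad
 \norm{\psi_0}^2=d^{1-\delta_k+O(\eta)},\qquad \delta_k\ge1-O(\eta).
\end{equation}
This gives (S1) for stage $k+1$. The other two entry conditions come from
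Lemma~\ref{lem:next}. The two bounds on $\ell^{(k)}$ in that lemma, with
\eqref{eq:scales} for $k-1$, give
$2\ell^{(k)}=(\delta_{k-1}+O(\eta))\log d$. Hence
\begin{equation}\label{eq:rec}
 \delta_k=(1-\theta)\delta_{k-1}+O(\eta\theta),\qquad\text{and so}\qquad
 \delta_k=(1+a)e^{-\theta k}+O(\eta).
\end{equation}
Since $\delta_k\ge1-O(\eta)$, at most $(1+O(\eta))k^*$ stages are regular. In
particular, the induction stays below $K_0$. Stage $r^*$ cannot be regular,
because $\sigma_{r^*+1}=0$. So some stage
\[
 K\le\min\{r^*,\ (1+O(\eta))k^*\}
\]
is terminal.

\paragraph{Theorem~\ref{thm:stop}.}
From stage $K$ onward, $\sigma_{K+1}(\Delta_t)\le d^{-1/2}$ by
Lemma~\ref{lem:terminal}. The same holds in the earlier stages and pauses,
where the bulk is diffuse and bounded. For small $\theta$ one has
$K+1\le(1+\varepsilon)k^*$. The bound on the error follows from Weyl's
inequality.

\paragraph{Theorem~\ref{thm:curve}.}
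In stage $K$, \eqref{eq:low} and \eqref{eq:scales} give
$T_{t_e}\ge d^{1-\delta_{K-1}-O(\eta)}$. While $T\le\sqrt\gamma$,
\eqref{eq:up} and \eqref{eq:len} give
$T\le2d\op\chi^2\le d^{1-\delta_{K-1}+O(\eta)}$. If $T$ is ever at least
$\sqrt\gamma$, this last bound is at least $d^{-o(1)}$, so it holds throughout
because $T\le C_\beta$. By \eqref{eq:rec} and Lemma~\ref{lem:terminal},
\[
 \frac{\log\norm{\Delta_\infty-\Delta^*}}{\log d}
 =\frac{\log T_{t_e}}{\log d}+o(1)=1-(1+a)e^{-\theta K}+O(\eta).
\]
The left side is at most $o(1)$. If $K=r^*$, it therefore equals
$-e+O(\eta)$, where $e$ is the exponent in the theorem. If $K<r^*$, the left
side is $o(1)$. Then $(1+a)e^{-\theta r^*}\le1+O(\eta)$, so that exponent is
$O(\eta)$ and the same conclusion holds. Choosing $\theta$ small completes the
proof. \hfill$\square$

\section{Related Work}\label{sec:related}

\subsection{Implicit regularization in matrix sensing}

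\citet{lmz} proved recovery from small initialization for positive
semidefinite targets. \citet{ss} allowed any factor width, and \citet{ssx}
treated asymmetric factors. The closest setting to the present one is that of
\citet{wind}, which has width of order $d$ and polynomially small
initialization. The guarantee there needs $r^{*2}d$ samples times the fourth
power of the condition number. These are all sufficient conditions. The
present paper proves a necessary one and determines its constant. The stacked
form \eqref{eq:flow}, and the idea of splitting the factor into a signal part
and a nuisance part, come from this line of work.

Learning one direction at a time was described by \citet{lll} and proved under
restricted isometry by \citet{jin}. The nuclear-norm conjecture of
\citet{gunasekar} fails on specially constructed instances \citep{rc,lll},
although a version holds for mirror descent \citep{wr}.
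Corollary~\ref{cor:threshold} separates gradient flow from nuclear-norm
minimization on Gaussian data, in favor of the convex method, at every
polynomial initialization scale.

\subsection{Other non-convex methods}

For positive semidefinite targets, \citet{sz} obtain a sample size linear in
$r^*$ and quadratic in the condition number, using spectral initialization at
the exact rank. \citet{lh} study optimal sample complexity for scaled gradient
descent. The obstruction found here comes from the unused directions of an
over-ranked factor, so it does not conflict with those results.

\subsection{Adjacent techniques}

Positivity and invariant cones are classical tools for products of random
matrices \citep{fk}. Lemma~\ref{lem:terminal} is a lazy-training argument in
the sense of \citet{cob}. Here the lazy regime is reached at the end of
training, starting from an initialization that is far too small for it.

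\section{Discussion and Open Questions}\label{sec:discussion}

\subsection{Scope and limitations}

The threshold is proved for separated spectra, and the required separation
$\gamma$ depends on $n/d$. This gives a lower bound for the class of all
rank-$r^*$ targets. The matching upper bound is proved only within the
separated family. The missed singular values do not vanish with $d$, but they
are exponentially small in $k^*$.

The ratio $n/d$ is fixed as $d\to\infty$. The results therefore do not exclude
guarantees that are linear in $r^*$ and carry extra factors depending on
$\log d$ or on the condition number. They show that some such factor is
unavoidable. The analysis also assumes noiseless labels, continuous time, and
an adapter rank at least proportional to $d$.

\subsection{Open questions}

\begin{enumerate}
\item Is $4r^{*2}d/\log^2(1+a)$ asymptotically sufficient for every spectrum?
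\item What is the threshold for slowly decaying spectra?
\item Does the same threshold hold for adapter ranks with $n/d\ll r\ll d$?
\item How much weight decay is needed to restore a threshold linear in $r^*$?
\end{enumerate}

\appendix
\section{Proofs of the Random-Matrix Lemmas}\label{app}

The following standard facts are used. The first three hold with probability
tending to one.
\begin{enumerate}[label=(F\arabic*)]
\item On a subset of the unit sphere with Gaussian width $\mathsf w$, an
operator with $n$ rows of i.i.d.\ $N(0,1/n)$ entries changes norms by at most
$\mathsf w/\sqrt n+o(1)$ \citep{gordon}. Unit-norm $d\times d$ matrices of
rank at most $j$ have width at most $2\sqrt{jd}$.
\item The singular values of a standard Gaussian $j_1\times j_2$ matrix, with
$j_1\ge j_2$, lie within $\sqrt{j_2}+o(\sqrt d)$ of $\sqrt{j_1}$ \citep{ds}.
\item The empirical singular value distribution of a normalized square
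Gaussian matrix converges to the quarter-circle law \citep{mp}.
\item A $1$-Lipschitz function of i.i.d.\ $N(0,1/n)$ variables exceeds its
median by $t$ with probability at most $e^{-nt^2/2}$ \citep{ds}.
\end{enumerate}
Write $\Gamma_{ij}=\cA(e_ie_j^\top)$. These are independent $N(0,I/n)$
vectors. The projector $\Pi_k$ depends only on those with $\min\{i,j\}<k$. Its
rank is $n_k=n-\dim\cT_{k-1}=(1-O(\theta))n$.

\begin{proof}[Proof of Lemma~\ref{lem:rip}]
By (F1), the distortion on matrices of rank $j$ is at most
$\theta\sqrt j+o(1)$. Since $K_0\le C/\theta$, this gives (a). Taking
$j=\lceil\beta\rceil$ shows that the top $j$ singular values of $\cA^*\rho$
have Euclidean norm at most $4\norm\rho$. So $\cA^*\rho$ is the sum of a
matrix of Frobenius norm at most $4\norm\rho$ and a matrix of operator norm at
most $2\theta\norm\rho$. This gives (b). On matrices that vanish on the first
$k-1$ rows and columns, $\Pi_k\cA$ is conditionally a Gaussian operator with
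$n_k$ rows. Apply (F1) at rank three and polarize to obtain (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
The entries of $\cA^*\rho_k^\circ$ are
$\ip{\Pi_k\Gamma_{ij}}{\Pi_k\Gamma_{kk}}$. The $(k,k)$ entry is
$\norm{\rho_k^\circ}^2=n_k/n+o(1)$. Given $\rho_k^\circ$, the other entries
with $i,j\ge k$ are i.i.d.\ $N(0,\norm{\rho_k^\circ}^2/n)$. The claims follow
from (F2), (F3), Weyl's inequalities and the Davis--Kahan theorem \citep{dk}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
Since $\rho_{k-1}^\circ\in\cA\cT_{k-1}$, the matrix $H_{k-1}$ depends only on
the $\Gamma_{ij}$ with $\min\{i,j\}<k$ and on the vectors
$(I-\Pi_k)\Gamma_{ij}$. The conditional law of $H_k$ given these depends only
on $n_k$. So $H_{k-1}$ and $H_k$ are independent. Moreover, the law of
$\cA^*\rho_{k-1}^\circ$ is invariant under separate rotations of its last
$d'=d-k+1$ rows and its last $d'$ columns.

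The eigenvectors in question have the form $(u;v)/\sqrt2$, with $u$ and $v$
singular vectors. For $E_{k-1}$, the restrictions of these singular vectors to
the last $d'$ coordinates form frames that are orthonormal up to $O(\theta^2)$
in operator norm. Indeed, the top singular vectors carry all but $O(\theta^2)$
of the mass of coordinate $k-1$. The matrix of inner products between the two
eigenbases is therefore $\frac12(O_1+O_2)+O(\theta^2)$, where $O_1$ and $O_2$
are independent corners of Haar orthogonal matrices. After transposing if
necessary, they have $p'd+O(1)$ rows and $pd+O(1)$ columns.

Write $O_i=Y_i(Y_i^\top Y_i+Y_i'^\top Y_i')^{-1/2}$, where $(Y_i;Y_i')$ is a
standard Gaussian matrix with $d'$ rows. Put $S_i=(Y_i'^\top Y_i')^{-1/2}$. By
(F2), $\op{O_i-Y_iS_i}\le Cp'^{3/2}$ and $S_i\succeq cd^{-1/2}I$. Given $S_1$
and $S_2$, the sum $Y_1S_1+Y_2S_2$ has the law of $Y_1(S_1^2+S_2^2)^{1/2}$. By
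(F2), its smallest singular value is at least $c(\sqrt{p'}-\sqrt p)$. For
consecutive superscripts, $\sqrt{p'}-\sqrt p=\theta^{7/4}$ and
$p'^{3/2}\le C\theta^{9/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
One may assume that $\epsilon$ and $\epsilon'$ are small, since otherwise (a)
follows from Lemma~\ref{lem:rip}(b). Condition on the $\Gamma_{ij}$ with
$\min\{i,j\}<k$, on $\Gamma_{kk}$, and on the components of the other
$\Gamma_{ij}$ in $\cA\cT_{k-1}+\R\rho_k^\circ$. This determines $H_{k-1}$,
$H_k$, $\cS$, and the space $\mathcal N=\ran\Pi_k\cap(\rho_k^\circ)^\perp$.
For a fixed unit $\rho\in\mathcal N$, the matrix $\cA^*\rho$ vanishes on the
first $k-1$ rows and columns and at $(k,k)$. Its other entries are i.i.d.\
$N(0,1/n)$.

Choose subspaces $\cS_1,\cS_2\subset\R^d$ of dimension at most $2\epsilon^2d$
with $\cS+H_k\cS\subset\cS_1\oplus\cS_2$. Let $P$ be the projector onto
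$\cS_1\oplus\cS_2$. Call a $2d\times2d$ matrix $G$ \emph{good} if
\[
 \op{PGP}\le2\epsilon\theta\quad\text{and}\quad
 \norm{(I-P)GPx}\ge\theta\norm{Px}/3\quad\text{for all }x .
\]
Filling the zero entries of $\cA^*\rho$ with independent Gaussians changes it
by at most $C_\beta$ in Frobenius norm. By (F2), the resulting $G(\rho)$ is
good with probability tending to one. Apply (F4) to the distance from the good
matrices, and take a union bound over an $\epsilon$-net of the unit sphere of
$\mathcal N$ with at most $(3/\epsilon)^n$ points. For every net point,
$G(\rho)$ is then a good matrix plus a matrix whose Frobenius norm is bounded
independently of $d$.

Split $\chi$ into its projection $\chi^0$ on $\cS$ and a remainder. A matrix
of bounded Frobenius norm maps $\chi^0$ to a matrix of norm
$O(\op\chi)=o(\norm\chi)$. By Lemma~\ref{lem:rip}(b), the net error and the
remainder together contribute at most
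$C(\epsilon+\epsilon')\theta\norm\rho\norm\chi$ to $G(\rho)\chi$. This proves
(a) on $\mathcal N$. If $\cS$ depends only on $H_{k-1}$, it is independent of
$H_k$. By (F2), the compression of the Gaussian part of $H_k$ to $\cS$ then
has norm at most $2\epsilon\theta$. This extends (a) to $\rho_k^\circ$.

For (b), write $\rho=\tau\rho_k^\circ+\rho_\perp$ with
$\rho_\perp\in\mathcal N$. Since $(I-P)H_k\chi^0=0$,
\[
 \norm{G(\rho)\chi}\ge
 \bigl(\tfrac14\norm{\rho_\perp}-C(\epsilon+\epsilon')\norm\rho\bigr)
 \theta\norm\chi .
\]
Lemma~\ref{lem:rip}(b) also gives
$\norm{G(\rho)\chi}\ge(h|\tau|-C\norm{\rho_\perp})\,\theta\norm\chi$. Use the
first bound if $\norm{\rho_\perp}\ge c'h\norm\rho$, for a small $c'$, and the
second otherwise.
\end{proof}

\end{document}
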